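# Entropy Production Limits the Entanglement Advantage in Learning Characteristic Functions of Stationary Hidden Markov Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protected idler can reduce exponentially the time needed to learn the characteristic function of a stationary signal on $n$ time bins. We study which sources can produce this advantage. The displacement is a function of a hidden continuous-time Markov jump process with any number of states, and the signal power, dependence time and inverse accuracy are polynomial in $n$. We prove that detailed balance excludes an exponential advantage: local, nonadaptive homodyne detection of squeezed probes learns the characteristic function in time $\exp(n^{o(1)})$. For quadrature queries, which select position or momentum in each bin, polynomial time suffices. For driven sources with peak entropy production $\sigma$ per bin, quadrature queries can be learned in time $\exp[O((1+\sigma)\log^2n)]$. Conversely, for $\sigma$ between a constant and $n$ and accuracy $O(1/\sigma)$, we construct sources on which every sequentially prepared idler-free protocol needs time $e^{\Omega(\sigma)}$, whereas Bell sensing needs polynomial time. For these queries and protocols, the worst-case exponent of the advantage thus equals the entropy production per bin up to logarithmic factors.

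## I. Introduction

Noise spectroscopy studies fields emitted by sources that run continuously. A standard model for such a source is a Markov jump process, as for the fluctuators behind charge and flux noise [1]. The source can have a very large number of hidden states, and it is often in thermal equilibrium.

Entanglement with a protected idler gives an exponential advantage in learning random displacement channels [2,3], and related advantages hold for learning classical fields [4,5]. Park and Oh [6] proved that the advantage persists in total acquisition time for one record of a stationary signal. Mele et al. [7] proved a squeezing-dependent separation under continuous-time control.

The hard signals of Refs. [6,7] are pulse trains with exact internal timing, and Ref. [7] asks whether experimentally relevant signals show such separations. Existing results do not decide this for equilibrium noise. The lower-bound constructions do not address detailed balance. The general idler-free upper bound in Ref. [6] is exponential in $n$, and spectral methods for hidden Markov models need few states and good conditioning [8].

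In this work, we show that the answer for the task of Ref. [6] depends on the thermodynamics of the source. For Markov jump sources in detailed balance, an idler saves at most a factor $\exp(n^{o(1)})$ when the other parameters are polynomial. For driven sources and quadrature queries, we determine the worst-case exponent against sequential idler-free protocols up to logarithmic factors. Informally, a source that hides a feature across many bins must keep time, and timekeeping costs entropy.

That cost is familiar from thermodynamic uncertainty relations and speed limits [9,10], and our Lemma 1 is an inequality of this kind. We use analytic continuation as in population recovery [11,12]. Our lower bound adapts the amplitude laws and the overlap estimate of Refs. [2,6]. The main new step turns the speed limit into a homodyne protocol whose cost does not depend on the number of hidden states.

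## II. Setup

### A. Learning from continuous measurements

We use the lossless interface of Ref. [6] and measure time in units of the bin duration. A stationary field $\xi(t)\in\mathbb C$ displaces the mode of bin $j$ by $X_j=\int_j^{j+1}\xi(t)\,dt$. With $\gamma\cdot X:=2\,\mathrm{Im}(X^*\gamma)$, the target is
$$
\chi(\beta)=\mathbb E\,e^{i\Phi},\qquad \Phi=\sum_{j=0}^{n-1}\beta_j\cdot X_j,\qquad |\beta|^2\le\kappa n .
$$
We call $\beta$ a *quadrature query* if every $\beta_j$ is real or purely imaginary. These queries include all $2^n$ patterns of position and momentum.

A protocol measures one record of duration $T_{\rm tot}$ without knowing $\beta$. It *learns* a set of queries if it estimates $\chi(\beta)$ within $\varepsilon\le1/2$, with probability at least $2/3$, for each fixed $\beta$ in the set.

Let $\alpha_{\rm mix}(u)$ be the supremum of $|\mathrm{Cov}(U,V)|$ over $|U|,|V|\le1$, where $U$ depends on the signal before time $0$ and $V$ on the signal after time $u$. We assume a known bound
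$$
\int_0^\infty\alpha_{\rm mix}(u)\,du\le\tau_{\rm dep}.
$$
With logarithmic squeezing, Bell sensing learns all queries in time $O((n+\tau_{\rm dep})/\varepsilon^2)$. This is Theorem 1 of Ref. [6], whose proof uses mixing only through these covariances.

### B. Markov sources and entropy production

A *source* is a stationary Markov jump process $Z_t$ on a standard Borel space, with stationary law $\mu$, rates $q(y,dy')$, and output
$$
\xi(t)=f(Z_t).
$$
The total jump rate is bounded, but the bound does not enter our results. The state space, the rates and $f$ are unknown to the sensor.

The time-reversed process has rates $\tilde q$, defined by $\mu(dy)\tilde q(y,dy')=\mu(dy')q(y',dy)$. The source has *peak entropy production at most $\sigma$* if, for almost every state $y$,
$$
\frac12\int\big[q(y,dy')-\tilde q(y,dy')\big]\ln\frac{q(y,dy')}{\tilde q(y,dy')}\le\sigma . \tag{1}
$$
The $\mu$-average of the left side is the usual steady-state entropy production per bin, in units of $k_B$ [13]. Detailed balance is the case $\sigma=0$.

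### C. Sensing protocols

A *sequential idler-free protocol* prepares an arbitrary single-mode probe in each bin and measures it destructively with an arbitrary POVM. Both may depend on earlier outcomes, and the energy is unrestricted [6].

Our upper bounds use a small subclass. A *homodyne protocol* draws one quadrature angle per bin before acquisition. In each bin it prepares a vacuum squeezed in that quadrature, with squeezing $r=O(\log n)$, and measures that quadrature. A bin measured *along* $\gamma$ yields $\gamma\cdot X_j$ plus independent Gaussian noise of variance $|\gamma|^2e^{-2r}$.

We fix $a\ge1$ and assume that $\mathbb E|\xi(t)|^2$, $\kappa$ and $1/\varepsilon$ are at most $n^a$, with $n$ sufficiently large. Constants $C,c>0$ may change between lines. In the upper bounds they depend only on $a$.

## III. Idler-free sensing

**Theorem 1 (Equilibrium sources).** *For sources in detailed balance, the following hold.*

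*(a) A homodyne protocol learns all queries in time*
$$
T_{\rm tot}\le(n+\tau_{\rm dep})\exp\!\big[2^{C(\log n)^{3/4}}\big]=(n+\tau_{\rm dep})\exp(n^{o(1)}).
$$

*(b) A homodyne protocol that chooses position or momentum uniformly in each bin learns all quadrature queries in time $C(n+\tau_{\rm dep})\,\varepsilon^{-C}$.*

*Part (a) also holds at peak entropy production $\sigma$, with the argument of the exponential multiplied by $1+\sigma n$.*

For quadrature queries, the entropy produced in one bin replaces the entropy $\sigma n$ of the whole window.

**Theorem 2 (Driven sources).** *For sources with peak entropy production at most $\sigma$, a homodyne protocol learns all quadrature queries in time*
$$
T_{\rm tot}\le(n+\tau_{\rm dep})\,n^{C(1+\sigma)\log(1/\varepsilon)} .
$$

We outline the mechanism here (see Appendices A–C for the proofs).

*A bounded loss budget.* The value $\chi(\beta)$ is a matrix element of a product of $n$ contractions. A unit vector loses at most one unit of squared norm along this product, however large $n$ is. Equation (1) implies that each unit of loss permits only $O(1+\sigma)$ squared change of the queried phases between adjacent bins.

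*Reading slow signals.* We insert into $\mathbb E\,e^{i\Phi}$ a factor that damps paths with many such changes. On the remaining paths, a quadrature missed in one bin can be read in a nearby bin. Analytic continuation in the strength of the damping then recovers $\chi(\beta)$.

*Arbitrary angles.* A general query uses up to $n$ angles. We write its entries as signed sums of $n^{o(1)}$ sampled entries. In equilibrium, testing a sampled entry at distant times increases the loss by only a factor $n^{o(1)}$.

## IV. Limits of local idler-free sensing

### A. Observation-time learning limit

**Theorem 3 (Observation time for driven sources).** *Fix $\kappa>0$. There are constants $c,\sigma_0>0$, depending only on $\kappa$, such that the following holds for $\sigma_0\le\sigma\le n$ and $\varepsilon\le c/\sigma$. There is a family of sources with peak entropy production at most $\sigma$, mean power $O(1)$ and $\tau_{\rm dep}=O(\sigma^3)$, on which every sequential idler-free protocol that learns all quadrature queries needs*
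$$
T_{\rm tot}\ge e^{c\sigma}.
$$

### B. A hard stationary signal family

We write a pulse train on a tape and read it with a biased random walk. The entropy budget $\sigma$ keeps this clock aligned with the bins for $\Theta(\sigma)$ pulses, whose amplitudes carry a hidden Fourier feature. Successive pulses are $3/2$ bins apart. With high probability, at least one pulse of each pair then lies inside a single bin, where the sensor cannot read both quadratures (see Appendix D).

### C. Comparison on the same stationary signal

Take fixed $\kappa$, $\varepsilon=n^{-2}$, $\tau_{\rm dep}=n^4$ and $\sigma_0\le\sigma\le n$. Bell sensing needs polynomial time for every $\sigma$. By Theorems 2 and 3, the optimal worst-case time $T_{\rm IF}$ of sequential idler-free protocols for quadrature queries obeys
$$
c\,\sigma\le\log T_{\rm IF}\le C\sigma\log^2n .
$$
At $\sigma=0$ it is polynomial, by Theorem 1(b).

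## V. Conclusion

For the sources and parameters considered here, an exponential idler advantage in learning the characteristic function requires broken detailed balance. For quadrature queries and sequential protocols, its worst-case exponent is the peak entropy production per bin, up to logarithmic factors.

The results have several limits. They do not cover sources with inertia, such as underdamped oscillators, or sensor responses with memory. They use the peak entropy production, not its mean. The constants in Appendices C and D are very large, and we do not analyze the cost of classical processing. For arbitrary queries, it remains open whether polynomial time suffices in equilibrium, and whether $\sigma$ can replace $\sigma n$ in Theorem 1.

## References

[1] E. Paladino, Y. M. Galperin, G. Falci, and B. L. Altshuler, Rev. Mod. Phys. **86**, 361 (2014).

[2] C. Oh et al., Phys. Rev. Lett. **133**, 230604 (2024).

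[3] Z.-H. Liu et al., Science **389**, 1332 (2025).

[4] J. Cotler, D. L. Danielson, and I. Kannan, arXiv:2602.17591.

[5] I. Kannan et al., arXiv:2608.13521.

[6] S. Park and C. Oh, *Exponential quantum advantage in stationary signal sensing*, arXiv:2610.14424.

[7] F. A. Mele, N. Meister, H. Zhao, S. Chen, and H.-Y. Huang, arXiv:2609.38678.

[8] D. Hsu, S. M. Kakade, and T. Zhang, J. Comput. Syst. Sci. **78**, 1460 (2012).

[9] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[10] N. Shiraishi, K. Funo, and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).

[11] A. Moitra and M. Saks, *A polynomial time algorithm for lossy population recovery*, FOCS (2013).

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, *Sample complexity of population recovery*, COLT (2017).

[13] J. Schnakenberg, Rev. Mod. Phys. **48**, 571 (1976).

[14] B. Perets, M. Kozdoba, and S. Mannor, arXiv:2203.06527.

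[15] J. Bourgain, J. Anal. Math. **112**, 193 (2010).

[16] T. Tao and V. Vu, *Additive Combinatorics* (Cambridge University Press, 2006).

## Appendix A: Loss and entropy production

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the $L^2$ norm of a random variable. Let $\mathcal L$ be the generator and $P_t=e^{t\mathcal L}$. Define
$$
\mathcal E(g)=-\mathrm{Re}\langle g,\mathcal Lg\rangle=\tfrac12\iint\mu(dy)\,q(y,dy')\,|g(y')-g(y)|^2 .
$$
Then $\sqrt{\mathcal E}$ is a seminorm and $\mathcal E(|g|)\le\mathcal E(g)$.

Put $\Phi[s,t]=\int_s^t\beta_{\lfloor u\rfloor}\cdot\xi(u)\,du$. For an interval $I=[t_0,t_1]$ and a bounded functional $\Psi$ of the path on $I$, define
$$
A_I[\Psi]v(y)=\mathbb E\big[e^{i\Phi[t_0,t_1]}\,\Psi\,v(Z_{t_1})\,\big|\,Z_{t_0}=y\big],\qquad A_I=A_I[1].
$$
These operators multiply over consecutive intervals, and they are contractions when $|\Psi|\le1$. The *losses* are
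$$
D_I(v)=\|v\|^2-\|A_Iv\|^2,\qquad D_I^*(u)=\|u\|^2-\|A_I^\dagger u\|^2 .
$$
The adjoint $A_I^\dagger$ is the corresponding operator for the reversed source and the reflected query. The reversed source has the same $\sigma$.

For $v_t=A_{[t,t_1]}v$ and $s\le t$,
$$
\big\|e^{i\Phi[s,t]}v_t(Z_t)-v_s(Z_s)\big\|^2=\|v_t\|^2-\|v_s\|^2=2\int_s^t\mathcal E(v_u)\,du . \tag{A1}
$$
The first equality is the orthogonality of conditional expectation. The second follows from the Feynman–Kac equation $-\partial_tv_t=(\mathcal L+i\beta_{\lfloor t\rfloor}\cdot f)v_t$. Let $\lambda_j$ be the value of (A1) on bin $j$, so that $\sum_{j\in I}\lambda_j=D_I(v)$.

**Lemma 1 (Speed limit).** *For all $g\in L^2(\mu)$ and $t\ge0$,*
$$
\|g(Z_t)-g(Z_0)\|^2\le8t(1+\sigma t)\,\mathcal E(g).
$$

*Proof.* The antisymmetric part of $\mathcal L$ is $\mathcal L_ag(y)=\frac12\int(q-\tilde q)(y,dy')[g(y')-g(y)]$. Apply Cauchy–Schwarz with weight $q+\tilde q$, and use $(p-p')^2/(p+p')\le\frac12(p-p')\ln(p/p')$. Equation (1) then gives $\|\mathcal L_ag\|^2\le\sigma\mathcal E(g)$.

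Let $\varphi(t)=\mathrm{Re}\langle g,(1-P_t)g\rangle=\frac12\|g(Z_t)-g(Z_0)\|^2$. We have
$$
\|P_sg-g\|^2\le2\varphi(s),\qquad \int_0^t\mathcal E(P_sg)\,ds=\tfrac12\big(\|g\|^2-\|P_tg\|^2\big)\le\varphi(t).
$$
In $\varphi(t)=-\int_0^t\mathrm{Re}\langle g,\mathcal LP_sg\rangle\,ds$, split $\mathcal L$ into its symmetric and antisymmetric parts, and use $\mathrm{Re}\langle g,\mathcal L_ag\rangle=0$. For $\varphi_*=\max_{s\le t}\varphi(s)$, Cauchy–Schwarz gives
$$
\varphi_*\le\sqrt{t\mathcal E(g)\varphi_*}+t\sqrt{2\sigma\mathcal E(g)\varphi_*}.
$$
Solving for $\varphi_*$ proves the claim. ∎

We measure the change between adjacent bins by
$$
\omega_t(\gamma)=\tfrac14\big|e^{i\gamma\cdot X_{t+1}}-e^{i\gamma\cdot X_t}\big|^2=\sin^2\!\big[\gamma\cdot(X_{t+1}-X_t)/2\big].
$$

**Lemma 2 (One bin).** *Each bin $j$ of $I$ contains a time $s_j$ such that $g_j=|v_{s_j}|$ satisfies, for all integers $t$,*
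$$
\mathcal E(g_j)\le\lambda_j,\qquad \mathbb E\big[g_j(Z_t)^2\,\omega_t(\beta_j)\big]\le C(1+\sigma)\lambda_j .
$$

*Proof.* By (A1), some $s_j\in[j,j+\frac12]$ has $\mathcal E(u)+\mathcal E(u')\le\lambda_j$, where $u=v_{s_j}$ and $u'=v_{s_j+1/2}$. Put $Y_x=\exp\big(i\beta_j\cdot\int_x^{x+1/2}\xi\big)$. Equation (A1) and stationarity give
$$
\|Y_xu'(Z_{x+1/2})-u(Z_x)\|^2\le\lambda_j\qquad\text{for every real }x.
$$
For $0\le x\le2$, Lemma 1 moves both arguments to time $0$:
$$
\|u'(Z_0)-Y_x^*u(Z_0)\|^2\le C(1+\sigma)\lambda_j .
$$
Hence $\|(Y_x-Y_{x'})u(Z_0)\|^2\le C(1+\sigma)\lambda_j$ for $x,x'\in[0,2]$. Since $e^{i\beta_j\cdot X_0}=Y_0Y_{1/2}$ and $e^{i\beta_j\cdot X_1}=Y_1Y_{3/2}$, the claim holds at $t=0$. Stationarity gives all $t$. ∎

## Appendix B: Quadrature queries in equilibrium

We prove Theorem 1(b). Detailed balance makes $P=e^{\mathcal L}$ self-adjoint, with $0\le P\le1$. The one-bin operator $A(\gamma)=e^{\mathcal L+i\gamma\cdot f}$ has adjoint $A(-\gamma)$.

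*A query cannot suppress relaxation.* Let $D=\|v\|^2-\|A(\gamma)v\|^2$ and $u_t=e^{t(\mathcal L+i\gamma\cdot f)}v$. By (A1), some $t\in[\frac12,1]$ has $\mathcal E(u_t)\le D$, and
$$
\big\|e^{i\gamma\cdot\int_0^t\xi}\,v(Z_t)-u_t(Z_0)\big\|^2\le D.
$$
Reversing the path gives the same bound with $Z_0$ and $Z_t$ exchanged. The spectral theorem gives $\|u_t(Z_t)-u_t(Z_0)\|^2\le2t\mathcal E(u_t)$ and $1-P\le2(1-P_t)$. Therefore
$$
\langle v,(1-P)v\rangle\le\|v(Z_t)-v(Z_0)\|^2\le(2+\sqrt2)^2D\le12D .
$$
Applied to $-\gamma$, this says $A(\gamma)A(\gamma)^\dagger\le1-(1-P)/12$.

*Waiting for the right quadrature.* Define
$$
R_u=[1+u(1-P)]^{-1},\qquad G(u)=\langle1,R_uA(\beta_0)\cdots R_uA(\beta_{n-1})1\rangle .
$$
For $\mathrm{Re}\,u>-1/24$ and $x\in[0,1]$, we have $|1+ux|^2\ge1-x/12$. Hence $\|R_uA(\gamma)\|\le1$. The function $G$ is thus analytic and bounded by one on this half-plane, and $G(0)=\chi(\beta)$.

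For $u\in[1,2]$, put $p=1/(1+u)\le\frac12$. Then $R_u=\sum_{k\ge0}p(1-p)^kP^k$ describes a geometric gap, as for randomly omitted observations [14]. Scan the record, and for $j=0,1,\dots,n-1$ in turn, assign $\beta_j$ to the next accepted bin. A bin is accepted with probability $2p$ if its quadrature matches $\beta_j$, where zero counts as real. The gaps are geometric and independent of the signal. The product of the assigned phases therefore has mean $G(u)$. Correcting for readout noise multiplies it by at most $\sqrt e$ when $e^{2r}\ge\kappa n$.

*Estimation.* The scan exceeds $n'=\lceil C(n+\log\delta^{-1})\rceil$ bins with probability at most $\delta$, and in that case we output zero. Given the signal, the outputs of disjoint segments of length $n'$ are independent. Their conditional means have modulus at most one. An average over $N$ segments thus has variance at most
$$
\frac1N\Big[e+2\sum_{k\ge0}\alpha_{\rm mix}(kn')\Big]\le\frac CN\Big(1+\frac{\tau_{\rm dep}}{n'}\Big). \tag{B1}
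$$
Take $N=\lceil C(1+\tau_{\rm dep}/n')\delta^{-3}\rceil$. By Chebyshev's inequality, with probability at least $2/3$ all estimates on a grid of spacing $\delta$ in $[1,2]$ are within $2\delta$ of $G$.

Output $\tilde G(0)$ for any $\tilde G$ that is analytic and bounded by one on the half-plane and fits the estimates within $2\delta$. By Cauchy's derivative bound, $|\tilde G-G|\le C\delta$ on $[1,2]$. The two-constants theorem gives $|\tilde G(0)-G(0)|\le C\delta^{c}$, where $c>0$ is the harmonic measure of the slit $[1,2]$ seen from $0$. Choosing $\delta=(\varepsilon/C)^{1/c}$ completes the proof. ∎

## Appendix C: Proof of the general upper bounds

The proofs of Theorems 1(a) and 2 have six steps.

1. *Reduce to measurement plans.* It suffices to express $\chi(\beta)$ through homodyne schedules with short descriptions.
2. *Measure a damped feature.* This step holds for every signal.
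3. *Remove the damping.* This is possible when its cost is bounded by the loss.
4. *Bound that cost.* This uses Eq. (1) and proves Theorem 2.
5. *Choose few directions* for a general query.
6. *Iterate over time scales.* This proves Theorem 1(a).

### 1. Measurement plans

Round the real and imaginary parts of each $\beta_j$ toward zero to multiples of $\varepsilon/(12n^{1+a})$. This changes $\chi$ by at most $\varepsilon/4$ and preserves quadrature queries. All vectors below lie on this grid and have modulus $n^{O(1)}$, so there are $n^{O(1)}$ of them. Pad the query with zeros so that $n$ is a power of two. Divide the window into *frames* of $F\ge4$ bins, with $F$ a power of two.

A *plan* divides the window into intervals of frames and gives each interval a list of $F/2$ grid directions. It also marks some frames as *exceptional* and prescribes a direction for each of their bins. In every other frame, called *ordinary*, the sensor assigns each listed direction an ordered pair of bins $(s,s')$ by an independent uniform bijection. The *size* of the plan is its number of intervals plus exceptional frames. There are $n^{O(FN)}$ plans of size at most $N$.

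A number is *readable* by a plan if it is an average, over the random schedule and further randomness, of values $\chi(\beta')$ with each $\beta'_j$ along the direction measured in bin $j$. With $e^{2r}=n^{O(1)}$, it has an unbiased one-window estimator of modulus at most $\sqrt e$. The *weight* of a linear combination is the sum, or integral, of the moduli of its coefficients.

Suppose that every allowed $\chi(\beta)$ is within $\varepsilon/2$ of a combination of readable numbers, with plans of size at most $N$, weight at most $V$, and coefficients independent of the source. Run every such plan on equally many windows. Equation (B1), the triangle inequality in $L^2$ and Chebyshev's inequality show that it suffices to take
$$
T_{\rm tot}=n^{O(FN)}\,V^2\,(n+\tau_{\rm dep})/\varepsilon^2. \tag{C1}
$$

### 2. Measuring a damped feature

Suppose that in each ordinary frame, every $\beta_t$ is a sum of at most $F/2$ grid vectors, called *atoms*, each parallel to a listed direction. Define the *cutoff* of the frame by
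$$
c_{\rm fr}=\prod_\gamma\prod_t\big[1-\omega_t(\gamma)\big]^{F^7}. \tag{C2}
$$
Here $\gamma$ runs over the distinct atoms of the frame up to sign, and $t$ over the bins with both $t$ and $t+1$ in the frame.

**Lemma 3 (Damped features).** *Take such a plan, with its exceptional frames measured along $\beta$. Let $|z|\le\frac12$ and $0<\delta\le\frac12$. For some $k\le F^C\log(1/\delta)$, the number*
$$
\mathbb E\Big[e^{i\Phi}\prod_{\rm ordinary}\big(c_{\rm fr}+z(1-c_{\rm fr})\big)\Big]
$$
*is within $\delta$ of a combination of readable numbers of weight $n^{O(k)}$. The plans used have at most $k$ further exceptional frames, and the coefficients do not depend on the signal.*

*Proof.* Fix the signal path and one ordinary frame. Put $W=\sum_{\gamma,t}\omega_t(\gamma)$ and $w=1-c_{\rm fr}$. Then
$$
\tfrac12\min(1,F^7W)\le w\le F^7W.
$$

*One frame.* For an atom $\gamma$ of bin $t$ whose direction is measured at $(s,s')$, replace $\gamma\cdot X_t$ by
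$$
\gamma\cdot X_s+(F-1)\mathbf 1_{s'=t}\;\gamma\cdot(X_{s'}-X_s).
$$
Modulo $2\pi$, this changes the phase of the frame by
$$
\Delta=\sum_{t,\gamma}\big[(F-1)\mathbf 1_{s'=t}-1\big]\,\{\gamma\cdot(X_t-X_s)\},
$$
where braces denote the representative in $(-\pi,\pi]$. Given $s$, each term has mean zero over the schedule. There are at most $F^2/2$ terms. Each brace has modulus at most $\pi\sqrt{FW}$, because $|\{x\}|\le\pi|\sin(x/2)|$ and $|\sin|$ is subadditive. Hence
$$
|\mathbb E_{\rm sch}e^{i\Delta}-1|\le\tfrac12\mathbb E_{\rm sch}\Delta^2\le2F^7W.
$$

Let $d=\prod_\gamma\cos^2[\gamma\cdot(X_{s'}-X_s)/2]$, so that $1-d\le FW$. The sum $W$ has at most $F^3$ terms, and any given pair $(s,s')$ has probability at least $F^{-2}$. Thus $\mathbb E_{\rm sch}(1-d)\ge W/F^5$. The numbers $M_0=\mathbb E_{\rm sch}[e^{i\Delta}d]$ and $M_1=1-(1-z)w$ therefore satisfy
$$
|M_0|\le1-F^{-12}w,\qquad|M_1|\le1-w/2,\qquad|M_1-M_0|\le8w. \tag{C3}
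$$

The factor $M_0$, times the original phase of the frame, is an average of characters $e^{i\sum_t\beta'_t\cdot X_t}$ aligned with the schedule. The factor $M_1$, times that phase, is a combination of grid characters of weight at most $2$. Each of those can be measured in an exceptional frame.

*All frames.* Let $G(\zeta)=\prod_{\rm ordinary}[M_0+\zeta(M_1-M_0)]$. By (C3), $|G|\le1$ on the union $\Omega$ of the discs
$$
|\zeta-x|<(x+F^{-12})/32,\qquad 0\le x\le1.
$$
This domain is convex and lies in $|\zeta|<2$. Its hyperbolic density is at most $2/\mathrm{dist}(\cdot,\partial\Omega)$, so the hyperbolic distance from $0$ to $1$ is at most $64\ln(1+F^{12})$. Hence a conformal map $\psi$ from the unit disc onto $\Omega$ has $\psi(0)=0$ and $\psi(x_0)=1$, with $0<x_0\le1-F^{-C}$.

The Taylor coefficients of $G\circ\psi$ have modulus at most one. Truncating its series at order $k$ approximates $G(1)$ within $x_0^{k+1}/(1-x_0)$, which is at most $\delta$ for some $k\le F^C\log(1/\delta)$. The truncation equals $\sum_{i\le k}b_iG_i$, where $G_i$ are the coefficients of $G$. The numbers $b_i$ do not depend on the path, and Cauchy's estimate for $\psi^i$ gives $|b_i|\le(k+1)2^k$. Each $G_i$ is a signed sum of at most $(2n)^i$ products, with $M_1$ in at most $i$ frames and $M_0$ elsewhere. Multiplying by $e^{i\Phi}$ and averaging over the path proves the lemma. ∎

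### 3. Removing the damping

Let $c_I\in[0,1]$ be a functional of the path on a block $I=[t_0,t_1]$. We say that it has *cost* $(K,s_I)$, with $K\ge1$, if for all $u,v$,
$$
\begin{aligned}
\mathbb E\big[|v(Z_{t_1})|^2(1-c_I)\big]&\le K\big[D_I(v)+s_I\|v\|^2\big],\\
\mathbb E\big[|u(Z_{t_0})|^2(1-c_I)\big]&\le K\big[D_I^*(u)+s_I\|u\|^2\big].
\end{aligned}
$$

**Lemma 4 (Extrapolation).** *Let disjoint blocks $I$ carry cutoffs of cost $(K,s_I)$, and put $S=\sum_Is_I$. Let $\Psi$ be a product of $[0,1]$-valued functionals on other disjoint blocks, and write*
$$
H(z)=\mathbb E\Big[e^{i\Phi}\Psi\prod_I\big(c_I+z(1-c_I)\big)\Big]=\sum_iH_iz^i .
$$
*For $0<\delta\le\frac12$ there are $k\le CK[S+\log(1/\delta)]$ and $p_i\in[0,1]$, depending only on $K,S,\delta$, such that $|H(1)-\sum_{i\le k}p_iH_i|\le\delta$.*

*Proof.* Clearly $|H|\le1$ on the unit disc. For unit vectors $u,v$, let $D=\max(D_I(v),D_I^*(u))$. Then $|\langle u,A_Iv\rangle|\le1-D/2$. Cauchy–Schwarz gives
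$$
|\langle u,A_I[1-c_I]v\rangle|\le K(D+s_I).
$$
For $|z-1|\le\rho:=1/(2K)$, the block operator $A_I+(z-1)A_I[1-c_I]$ thus has norm at most $1+s_I/2$. Hence $|H|\le e^{S/2}$ on the union of the two discs.

Let $\phi(z)=\big(N^{-1}\sum_{i=1}^Nz^{-i}\big)^l$, with $N=\lceil4/\rho\rceil$ and $l\ge1$. On the boundary of the union, $|z|\ge1$ and $|z-1|\ge\rho$, so $|\phi(z)|\le\big(\rho/(2|z-1|)\big)^l$. Integrating over this boundary gives
$$
\Big|\frac1{2\pi i}\oint\frac{H(z)\phi(z)}{z-1}\,dz\Big|\le C\,2^{-l}e^{S/2}.
$$
The residue at $1$ is $H(1)$. The residue at $0$ is minus a convex combination of partial sums $H_0+\dots+H_i$ with $i<Nl$. Take $l=\lceil C(S+\log\delta^{-1})\rceil$. ∎

### 4. The cost of the damping

Let $I$ be a block of $\ell=2^h\ge F$ bins. For a set $J$ of its bins, let $N_i$ count the dyadic subblocks of length $2^i$ that meet $J$. Call $J$ *$R$-regular* if
$$
N_i\,|J\cap I'|\le R|J|
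$$
for every $i$ and every such subblock $I'$. A single bin is $1$-regular. For $j\in J$, put
$$
\Omega_j=\sum_{t\in J}\ \sum_{|t'-t|<F}\omega_{t'}(\beta_j).
$$
This sum tests the one vector $\beta_j$ near all times in $J$.

**Lemma 5 (Distant times).** *If $J$ is $R$-regular, then*
$$
\frac1{|J|}\sum_{j\in J}\mathbb E\big[|v(Z_{t_1})|^2\min(1,\Omega_j)\big]\le CRF^2h^4(1+\sigma\ell)\,D_I(v).
$$
*The same bound holds with $u(Z_{t_0})$ and $D_I^*(u)$.*

*Proof.* Write $\Gamma=1+\sigma\ell$ and $D=D_I(v)$. For a dyadic subblock $I'$, put $\lambda(I')=\sum_{j\in I'}\lambda_j$. Let $g_{I'}$ be the function of Lemma 2 at a bin of $I'$ that minimizes $\lambda_j$. Then $\mathcal E(g_{I'})\le\lambda(I')/|I'|$.

*Differences between scales.* For $i,j\in I'$, Eq. (A1) gives $\|g_j(Z_{s_j})-g_i(Z_{s_i})\|^2\le\lambda(I')$. Let $I''$ be a half of $I'$, and set $\delta_{I''}=g_{I''}-g_{I'}$. Applying Lemma 1 to $g_{I'}$ to align the two times, we obtain
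$$
\|\delta_{I''}\|^2\le C\Gamma\lambda(I'),\qquad|I''|\,\mathcal E(\delta_{I''})\le C\lambda(I').
$$

An increment from the start of a dyadic block is a sum of dyadic increments, at most one of each length. At each length, bound the largest squared increment by the sum of all of them, and use Lemma 1. This is the Rademacher–Menshov argument, and it gives
$$
\Big\|\max_{t\in I''}|\delta_{I''}(Z_t)|\Big\|\le Ch\sqrt{\Gamma\lambda(I')},\qquad
\Big\|\max_{t\in I}\big|g_I(Z_t)-|v(Z_{t_1})|\big|\Big\|\le Ch\sqrt{\Gamma D}, \tag{C4}
$$
where $t$ runs over bin starts. The second bound also uses (A1) between the time of $g_I$ and $t_1$.

*Chaining.* Let $I_i(j)$ be the subblock of length $2^i$ that contains $j$, so that $g_j=g_I+\sum_{i<h}\delta_{I_i(j)}$. The set $J$ is covered by $N_i$ subblocks of length $2^i$. By stationarity, the first bound in (C4) holds on each of them. Hence
$$
\mathbb E\max_{t\in J}|\delta_{I_i(j)}(Z_t)|^2\le CN_ih^2\Gamma\,\lambda(I_{i+1}(j)).
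$$
By regularity, the average of $N_i\lambda(I_{i+1}(j))$ over $j\in J$ is at most $2RD$. Put $\theta_j=\max_{t\in J}\big|g_j(Z_t)-|v(Z_{t_1})|\big|$. The triangle inequality over the scales gives
$$
\frac1{|J|}\sum_{j\in J}\mathbb E\theta_j^2\le CRh^4\Gamma D .
$$

*Conclusion.* On every path,
$$
|v(Z_{t_1})|^2\min(1,\Omega_j)\le2\theta_j^2+2\sum_{t\in J}\sum_{|t'-t|<F}g_j(Z_t)^2\,\omega_{t'}(\beta_j).
$$
By Lemmas 1 and 2, each summand has mean at most $CF\Gamma\lambda_j$. The double sum thus has mean at most $CF^2\Gamma|J|\lambda_j$, whose average over $j$ is at most $CF^2\Gamma D$. Time reversal gives the second statement. ∎

*Proof of Theorem 2.* Take $F=4$, list the two quadratures, and let each $\beta_t$ be its own atom. Apply Lemma 5 to each bin of a frame, with $J=\{j\}$. Since $1-c_{\rm fr}\le F^7\sum_j\min(1,\Omega_j)$, the cutoff has cost $(C(1+\sigma),0)$.

Apply Lemma 4 to all frames, with $\Psi=1$ and $\delta=\varepsilon/8$. Then $H(1)=\chi(\beta)$ and $k\le C(1+\sigma)\log(1/\varepsilon)$. By Cauchy's formula, $\sum_{i\le k}p_iH_i$ is a combination of the values $H(z)$ on $|z|=\frac12$, of weight at most $2^{k+1}$. Apply Lemma 3 to these values with accuracy $2^{-k-4}\varepsilon$. This gives $N\le C(1+\sigma)\log(1/\varepsilon)$ and $V\le n^{C(1+\sigma)\log(1/\varepsilon)}$ in (C1). ∎

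### 5. Choosing few directions

The next lemma combines multiscale pigeonholing [15] with dissociated sets [16].

**Lemma 6 (Short lists).** *There are $F,K\le2^{C\sqrt{\log n}}$ with the following property. For every grid query and every block $I$ of $\ell=2^h\ge F$ bins, there is a random list of $F/2$ directions, together with a decomposition into atoms, whose law depends only on the query. The cutoff $c_I=\mathbb E_{\rm list}\prod_{\text{frames in }I}c_{\rm fr}$ has cost $(K,\sigma\ell)$.*

*Proof.* We proceed in rounds. Let $U$ be the set of bins not yet decomposed.

*A regular subset.* Put $L=\lceil\sqrt h\,\rceil$ and $B=2^L$. Give each $t\in U$ the signature
$$
\big(\lfloor\log_B|U\cap I_{iL}(t)|\rfloor\big)_{i=1}^L,
$$
where a subblock longer than $I$ means $I$. A signature is a nondecreasing sequence in $\{0,\dots,L\}$, so there are at most $4^L$ of them. Let $J$ be a largest class, so that $|U|\le4^L|J|$.

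If the $i$th entry of its signature is $e_i$, then $N_{iL}\le|U|B^{-e_i}$, and $|J\cap I'|\le B^{e_i+1}$ at that scale. Passing to an intermediate scale costs another factor $B$. Thus $J$ is $B^24^L$-regular.

*A spanning sample.* Say that a vector is *spanned* by others if it is their combination with coefficients in $\{0,\pm1\}$. Consider $d$ query entries, none spanned by its predecessors. Their $2^d$ subset sums are distinct and lie among $(d\,n^{O(1)})^2$ grid points. Hence $d\le d_0=O(\log n)$.

Draw indices $j$ independently and uniformly from $J$. The probability that $\beta_j$ is not spanned by the earlier draws is nonincreasing, and these probabilities sum to at most $d_0$. After $2d_0$ draws, the expected spanned fraction of $J$ is therefore at least $\frac12$. The fraction is then at least $\frac14$ with probability at least $\frac13$, and we condition on this event. Each draw now has a law at most three times the uniform law on $J$.

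Add the drawn vectors to the list. Use them, with signs, as atoms for the spanned bins of $J$, and remove those bins from $U$.

*Size and cost.* Each round removes at least a fraction $4^{-L-1}$ of $U$. The list thus has at most $2d_04^{L+1}(1+\ln\ell)\le2^{C\sqrt{\log n}}$ members. Choose $F$ at least twice this bound, and pad the list by repetition.

For every outcome, $1-\prod c_{\rm fr}\le F^7\sum_{\rm draws}\min(1,\Omega_j)$, where $\Omega_j$ refers to the set $J$ of its round. Apply Lemma 5 to each draw, conditionally on the earlier rounds. Finally use $(1+\sigma\ell)D_I(v)\le D_I(v)+\sigma\ell\|v\|^2$, and the same for $D_I^*$. ∎

### 6. Iteration over time scales

*Proof of Theorem 1(a), for every $\sigma\ge0$.* Let $d=\lceil(\log n)^{1/4}\rceil$. Choose powers of two $n=\ell_0\ge\ell_1\ge\dots\ge\ell_d=F$, with successive ratios at most $M=2^{C(\log n)^{3/4}}$.

After stage $i$, we have approximated $\chi(\beta)$ by a combination of weight $V_i$. Each term has the form $\mathbb E[e^{i\Phi}\prod_Ic_I]$. Its damped blocks $I$ are disjoint and cover the window, except for at most $k_i$ undamped blocks of length $\ell_i$. Initially $k_0=V_0=1$.

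At stage $i$, split the undamped blocks of each term into blocks of length $\ell_i$, and give them the cutoffs of Lemma 6. Apply Lemma 4 with $S\le\sigma n$ and $\delta=\varepsilon/(8dV_{i-1})$. Expanding the factors $1-c_I$ in the coefficients of $H$ gives terms of the required form, with
$$
k_i\le CK\big(\sigma n+\log n+\log V_{i-1}\big),\qquad V_i\le(2n+1)^{k_i}V_{i-1}.
$$
By induction, all $k_i$ and $\log V_i$ are at most
$$
(1+\sigma n)(CK\log n)^{d+1}\le(1+\sigma n)\,2^{C(\log n)^{3/4}}. \tag{C5}
$$

The total error of these stages is at most $\varepsilon/8$. Each final term has at most $M\sum_ik_i$ damped blocks and at most $k_d$ undamped frames, which we make exceptional. Write each $c_I$ as an average over lists, and apply Lemma 3 with $z=0$ and $\delta=\varepsilon/(8V_d)$. The resulting values of $FN\log n$ and $\log V$ obey (C5) with a larger $C$. Equation (C1) completes the proof. ∎

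## Appendix D: Proof of the observation-time lower bound

We prove Theorem 3. Constants here may depend on $\kappa$.

### 1. Setting and stationary signal family

Let $\nu$ be the largest multiple of $32$ with $\nu\ln2\le\sigma$. Let $m$ be the largest even integer at most $c_0\nu$, where $c_0\le\frac14$ is a small absolute constant. Put $\Lambda=3m/2\le n$.

The tape is the real line, divided into *words* $[e\Lambda,(e+1)\Lambda)$, $e\in\mathbb Z$. Pulse $i=0,\dots,m-1$ of word $e$ occupies the interval $e\Lambda+3i/2+[\frac3{16},\frac5{16})$, where the tape has value $8\alpha_{e,i}$. The tape vanishes elsewhere. The amplitude vectors $\alpha_e\in\mathbb C^m$ are independent and identically distributed.

Under the null hypothesis their density is $p_0=\mathcal{CN}(0,16\,\mathbb I_m)$, with characteristic function $\hat p_0(z)=e^{-16|z|^2}$. Put $b=\min(\sqrt\kappa,\frac1{16})$. For $\eta\in\{b,ib\}^m$, the alternative has density
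$$
p_\eta(\alpha)=p_0(\alpha)\,\frac{1+\frac12\cos(\eta\cdot\alpha)}{1+\lambda/2},\qquad\lambda=e^{-16b^2m}.
$$

The clock $C_t$ jumps by $+1/\nu$ at rate $2\nu$ and by $-1/\nu$ at rate $\nu$, and $C_0$ is uniform on $\nu^{-1}\mathbb Z\cap[0,\Lambda)$. The signal is the tape value at $C_t$.

The hidden state consists of $C_t\bmod\Lambda$ and the words indexed from the current one. A forward step is a measure-preserving bijection, so time reversal exchanges the two rates. The left side of (1) is therefore $\nu\ln2\le\sigma$. The mean power is $O(1)$.

The clock error $B_t=C_t-C_0-t$ has independent centered increments, with variance $3/\nu$ per unit time. Its cumulant generating function per unit time is at most $3\theta^2/\nu$ for $|\theta|\le\nu$. The exponential maximal inequality with $\theta=\nu/768$ gives, for every $j$ and $x>0$,
$$
\Pr\big[\exists u\in\mathbb R:\ |B_{j+u}-B_j|>x+|u|/256\big]\le4e^{-\nu x/768}. \tag{D1}
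$$

*Dependence time.* Let $u\ge4\Lambda$. By (D1), the signal before $0$ and the signal after $u$ read no common word, except with probability $Ce^{-cu}$. On that event they are independent given the clock. Conditional means given the clock depend only on the past and the future, respectively, of $C_t\bmod\Lambda$. This walk has a normal generator with spectral gap
$$
3\nu\big[1-\cos\big(2\pi/(\nu\Lambda)\big)\big]\ge1/(\nu\Lambda^2).
$$
Thus $\alpha_{\rm mix}(u)\le Ce^{-cu}+e^{-u/(\nu\Lambda^2)}$, and $\tau_{\rm dep}=O(\sigma^3)$.

### 2. Signal statistics and the learning-to-testing reduction

Let $\beta_\eta$ have entry $\eta_i$ in bin $\lfloor3i/2\rfloor$ and vanish elsewhere. This is an allowed quadrature query. Given the clock, $\Phi=\sum_ez_e\cdot\alpha_e$ for some vectors $z_e$. The sum runs over the $M$ words visited during $[0,\Lambda]$, and $\mathbb EM\le C$.

Let $o_i$ be the largest value of $|B_t-B_j|$ during bin $j=\lfloor3i/2\rfloor$. Consider the event
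$$
\mathcal G=\Big\{C_0<\tfrac1{32},\quad \max_{0\le t\le\Lambda}|B_t|\le\tfrac1{32},\quad \sum_i(16o_i)^2\le1\Big\}.
$$
Doob's inequality gives $\mathbb Eo_i^2\le12/\nu$ and $\mathbb E\max_{t\le\Lambda}B_t^2\le12\Lambda/\nu$. For small $c_0$, it follows that $\Pr(\mathcal G)\ge1/(64\Lambda)$.

On $\mathcal G$, only the pulses of word $0$ are read during $[0,\Lambda]$, each inside its queried bin. Pulse $i$ is read for a total time within $2o_i$ of $\frac18$. Hence $|z_0-\eta|\le b$, and $z_e=0$ for $e\ne0$.

All terms of
$$
\hat p_\eta(z)=\frac{\hat p_0(z)+\frac14\hat p_0(z-\eta)+\frac14\hat p_0(z+\eta)}{1+\lambda/2}
$$
are positive, and $(1+\lambda/2)^{-M}\ge1-\lambda M/2$. For $\sigma\ge\sigma_0$, we therefore have
$$
\chi_\eta(\beta_\eta)-\chi_0(\beta_\eta)\ge\tfrac14e^{-16b^2}\Pr(\mathcal G)-\lambda\,\mathbb EM\ge c_1/\sigma
$$
for a constant $c_1>0$. If $\varepsilon<c_1/(2\sigma)$, learning forces the null and alternative records to have total variation distance (TVD) at least $\frac13$ for every $\eta$.

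### 3. Response of one pulse

We use the one-mode overlap bound of Ref. [2] (Supplemental Material, Lemma S1), in the form of Lemma 1 of Ref. [6] with its parameter $\kappa$ set to $15/16$:

> Let $X\sim\mathcal{CN}(0,v)$ with $v\ge4$. For any state $\rho$ and bounded effect $E\ge0$ of positive probability, let $G$ be the characteristic function of the posterior with likelihood $\mathrm{Tr}[E\hat D(X)\rho\hat D^\dagger(X)]$. Then $\mathbb E_{\gamma\sim\mathcal{CN}(0,15/8)}|G(\gamma)|^2\le\frac14$.

Equivalently, two independent posterior draws satisfy $\mathbb E\,e^{-15|X-X'|^2/8}\le\frac14$. Continuous POVMs are covered by the truncation argument in Appendix C4 of Ref. [6].

Suppose that a bin is displaced by $X=g\alpha$, with $\alpha\sim\mathcal{CN}(0,16)$ and a known gain $g\in[\frac12,2]$. For posterior draws $\alpha,\alpha'$, the overlap bound gives
$$
\Pr[|\alpha-\alpha'|\le\tfrac14]\le e^{15/32}/4<0.4.
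$$
Averaged over the outcome, each draw has the prior law, so $\Pr[|\alpha-\alpha'|>24]\le2e^{-9}$. Hence $\Delta=\alpha-\alpha'$ satisfies $\frac14<|\Delta|\le24$ with probability at least $\frac12$.

Now let $G$ denote the posterior characteristic function of $\alpha$. Since $24b<\pi/2$,
$$
\mathbb E\,\frac{|G(b)|^2+|G(ib)|^2}2=1-\mathbb E\big[\sin^2(b\,\mathrm{Re}\Delta)+\sin^2(b\,\mathrm{Im}\Delta)\big]\le1-\frac{b^2}{80}. \tag{D2}
$$

### 4. From pulse responses to acquisition time

Call the clock *steady* if $|B_{j+u}-B_j|\le(1+|u|)/256$ for all real $u$ and all integers $j\in[-4\Lambda,T_{\rm tot}+4\Lambda]$. By (D1), this fails with probability at most $C(T_{\rm tot}+\Lambda)e^{-c\nu}$. A steady clock meets at most $T_{\rm tot}+2$ words during acquisition.

Call a pulse *hidden* if all visits to it fall in one bin, no other pulse is visited in that bin, and its gain lies in $[\frac12,2]$. The gain is eight times the total visiting time.

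*Half of the pulses are hidden.* Take two consecutive pulses of a word that is met, starting at tape positions $x$ and $x+\frac32$. Choose an integer $j$ in the above range with $x-C_j\in[0,2]$. For $|u|\le6$ we have $|C_{j+u}-C_j-u|<\frac1{32}$, and for $|u|>6$ the clock is away from both pulses.

The visits thus lie in two time intervals of length $\frac3{16}$, shifted by $\frac32$. At most one of these intervals contains an integer. Both gains lie in $[\frac12,\frac32]$. Within one of the bins concerned, the clock covers less than the gap $\frac{11}8$ between pulses. So one of the two pulses is hidden, and each word that is met has at least $m/2$ hidden pulses.

*Likelihood ratio.* Fix a steady clock. Reveal it to the protocol, together with all amplitudes that are not hidden in the words it meets. This can only increase the TVD. A hidden pulse outside the acquisition interval is treated as measured with $E=\mathbb I$.

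A complete outcome sequence fixes every probe and effect. Under the null, the hidden amplitudes are therefore independent given the data, and the likelihood ratio is
$$
\prod_e\frac{1+\frac12\mathrm{Re}\,G_e}{1+\lambda/2}=\prod_e(1+x_e),
$$
where
$$
G_e=\mathbb E_0[e^{i\eta\cdot\alpha_e}\mid\text{data}],\qquad x_e=\frac{\mathrm{Re}\,G_e-\lambda}{2+\lambda}.
$$
For uniform $\eta$, the average of $|G_e|^2$ is a product of one factor $\frac12(|G(b)|^2+|G(ib)|^2)$ per hidden pulse. Equation (D2) holds conditionally on all earlier outcomes, so
$$
\mathbb E_\eta\mathbb E_0|G_e|^2\le(1-b^2/80)^{m/2}.
$$

Each $x_e$ has null mean zero and is at least $-\frac23$. In that range, $-\ln(1+x)\le-x+x^2$. The relative entropy of the null data with respect to the alternative is thus at most $\sum_e\mathbb E_0|G_e|^2$. Applying Pinsker's inequality and averaging over the clock gives
$$
\frac13\le\mathbb E_\eta\,\mathrm{TVD}\le C(T_{\rm tot}+\Lambda)e^{-c\nu}+\sqrt{(T_{\rm tot}+2)(1-b^2/80)^{m/2}} .
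$$
Both $\nu$ and $m$ are $\Theta(\sigma)$. Hence $T_{\rm tot}\ge e^{c\sigma}$ for $\sigma\ge\sigma_0$. ∎
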